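\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\cF{\mathcal F}
\def\cL{\mathcal L}
\def\cJ{\mathcal J}
\def\cV{\mathcal V}
\def\E{\mathsf E}
\def\P{\mathsf P}
\def\R{\mathbb R}
\def\X{\widehat X}
\def\oX{\overline X}
\def\tX{\widetilde X}
\def\TV{\mathrm{TV}}
\def\eps{\varepsilon}
\numberwithin{equation}{section}

\title[Critical Look-Ahead in Singular Control]{On the Critical Look-Ahead in a Class of Singular Stochastic Control Problems for Reflected Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A diffusion reflected at zero is pushed down by a controller, who earns a state-dependent marginal reward $\eta$ and pays $\eta(0)+\delta$ per unit of reflection. For a class of rewards that make it best to stay near zero, Ferrari computed the limit of the value as $\delta\downarrow0$. We determine how far his formula extends to a controller who sees the noise $h\le1$ units of time ahead. We work with unit volatility, under smoothness and growth conditions on the drift and on $\eta\ge0$. If $\eta'(0)\ne0$, the formula survives if and only if $h/\delta^2\to0$. Up to an error $O((\delta+h)^{1/5})$, the correction is an explicit multiple of one of two universal functions of $\lambda=\eta'(0)^2h/\delta^2$. Both equal $\exp(-(1+o(1))/(4\lambda))$ as $\lambda\downarrow0$. As $\lambda\uparrow\infty$, the correction grows like $\log\log\lambda$ if $\eta'(0)>0$, and it cancels the It\^o term of the formula if $\eta'(0)<0$.
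\end{abstract}

\maketitle

{\textbf{MSC2020 subject classification}}: 93E20, 60J60, 60G17, 91G05.

\section{Introduction}

Singular control of a reflected diffusion is used to model a firm that pays dividends and must be recapitalized when its reserves run out, or a population that is harvested and must be restocked. In these models the controller normally knows nothing about the future noise. One may ask whether their conclusions are stable when a very short forecast is available.

We study this question for the reflected follower problem of Ferrari \cite{Ferrari}, with unit volatility. The state evolves as
$$dX_t=\mu(X_t)dt+dB_t+dL_t-dD_t,\qquad X_0=x\ge0,$$
where $L$ reflects $X$ at zero and $D$ is a nondecreasing control. The value is
$$V^h_\delta(x):=\sup_D\E\bigg[\int_0^\infty e^{-rt}\eta(X_t)\circ dD_t-\big(\eta(0)+\delta\big)\int_0^\infty e^{-rt}dL_t\bigg],$$
and $D_t$ may depend on $B$ up to time $t+h$. We call $h\in[0,1]$ the \emph{look-ahead} and $\delta\ge0$ the \emph{spread}.

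The problem in \cite{Ferrari} is the case $h=0$. The restriction $\delta\ge0$ is imposed there to exclude infinite values, and the borderline $\delta=0$ is solved explicitly. In the regime called Case (A), Theorem 3.8 of \cite{Ferrari} and its proof give
\begin{equation}\label{v}
\lim_{\delta\downarrow0}V^0_\delta(x)=V^0_0(x)=v(x):=\int_0^x\eta(y)dy+\frac1r\Big(\frac12\eta'(0)+\mu(0)\eta(0)\Big).
\end{equation}

We find exactly how much look-ahead \eqref{v} tolerates. We work in Case (A), under the smoothness and growth conditions of Assumption \ref{ass}, and we write $a:=\eta'(0)$. There are two increasing functions $G_+$ and $G_-$, which do not depend on $\mu$, $\eta$, $r$ or $x$, such that
\begin{equation}\label{intro}
V^h_\delta(x)=v(x)+\frac{|a|}{r}\,G_\pm\Big(\frac{a^2h}{\delta^2}\Big)+O\big((\delta+h)^{1/5}\big),
\end{equation}
uniformly in $\delta\in(0,1]$ and $h\in[0,1]$, where $\pm$ is the sign of $a$ (Theorem \ref{thm:main}). They are strictly positive on $(0,\infty)$, and (Theorem \ref{thm:G})
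$$\lim_{\lambda\downarrow0}\lambda\log G_\pm(\lambda)=-\frac14,\qquad \lim_{\lambda\uparrow\infty}\frac{G_+(\lambda)}{\log\log\lambda}=1,\qquad\lim_{\lambda\uparrow\infty}G_-(\lambda)=\frac12 .$$
This leads to three different behaviors as $\delta\downarrow0$.
\begin{itemize}
\item If $a>0$, then $V^h_\delta\to v$ if and only if $h/\delta^2\to0$. At zero spread, every positive look-ahead makes the value infinite.
\item If $a<0$, the criterion is the same. At zero spread, an arbitrarily short look-ahead removes the term $\frac12\eta'(0)$ from \eqref{v}, up to an error $O(h^{1/5})$.
\item If $a=0$, then $V^h_\delta\to v$ as soon as $h\to0$.
\end{itemize}

With look-ahead the problem is no longer Markovian in $X$, and $B$ is not a semimartingale in the controller's filtration. We therefore replace the verification argument by three estimates that are uniform in the control. The first bounds the reward of any control by a convex variation of the noise. The second shows that It\^o's formula remains nearly true in expectation for functions whose first two derivatives vanish at zero. The third removes the drift and the initial state from the remaining quadratic term.

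Reflected follower problems go back at least to \cite{KS} and \cite{SLG}. Later work on state-dependent rewards includes multi-barrier strategies \cite{JMP}, L\'evy dynamics \cite{MMO}, and necessary and sufficient conditions for a barrier to be optimal \cite{Barrier}. These papers use nonanticipating controls. A fixed look-ahead has been studied in optimal stopping \cite{BZ,ERZ}, in trading with price impact \cite{BDR}, and in admission control for queues \cite{SSX}. It is known that pathwise control problems can degenerate because the noise is rough; see \cite{DFG}.

Several ingredients come from elsewhere. The iterated logarithm in $G_+$ is the one found for the square variation by Taylor \cite{Taylor} and by Lewko and Lewko \cite{LL}, and we adapt their covering and counting arguments. The control giving the limit of $G_-$ uses the future infimum of the path, as in Pitman's theorem \cite{Pitman} and in the policy of \cite{SSX}. Reduction to a long-run average problem is a familiar idea in small-cost asymptotics; see \cite{CRT}, and \cite{Autran}, where noncausal controls also appear.

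Our contribution is the uniform expansion \eqref{intro}, the exponent $1/4$, and the resulting necessary and sufficient condition for \eqref{v} to persist. We know of no earlier result on the joint effect of small look-ahead and small spread in this problem. We do not obtain $G_\pm$ in closed form, and we do not claim that the exponent $1/5$ is optimal.

Section \ref{sec:form} formulates the problem and defines $G_\pm$. Section \ref{sec:solve} proves \eqref{intro}. Section \ref{sec:case} studies $G_\pm$ and draws the conclusions listed above. An approximation lemma is proved in the appendix.

\section{Problem formulation}\label{sec:form}

\subsection{The Probabilistic Setting}

Let $B$ be a standard Brownian motion, with augmented natural filtration $(\cF_t)_{t\ge0}$. For a path $Y$ and $I=[s,t]$ we write $Y(I):=Y_t-Y_s$. A \emph{family} is a finite, possibly empty, collection of compact intervals with disjoint interiors. Given $h\ge0$, set
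$$\omega_t:=\sup\{|B(I)|:I\subset[0,t],\ |I|\le h\},\qquad \cV_p(J):=\sup\sum_I|B(I)|^p,$$
where the last supremum is over the families in the interval $J$. We use three standard facts.
\begin{itemize}
\item[(B1)] For $p>2$ and $0<\beta<1/2$, both $\cV_p([0,1])$ and the $\beta$-H\"older norm of $B$ on $[0,1]$ have moments of all orders \cite[Ch.~13]{FV}. By scaling, $\|\omega_t\|_{L^2}\le C_\beta h^\beta t^{1/2-\beta}$.
\item[(B2)] Let $W$ be the supremum of the absolute value of an a.s.\ bounded, centered Gaussian process with variances at most one. Then $\E[e^{\theta W^2/2}]<\infty$ for all $\theta<1$, by the Borell--TIS inequality \cite[Ch.~2]{AT}.
\item[(B3)] Consider a stationary standard Gaussian sequence with geometrically decaying correlations. The maximum of $n$ consecutive terms, divided by $\sqrt{2\log n}$, tends to one in probability \cite{Berman}.
\end{itemize}

A \emph{control with look-ahead $h$} is a nondecreasing, left-continuous process $D$ such that $D_0=0$ and $D_t$ is $\cF_{t+h}$-measurable. Its state solves, path by path,
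\begin{equation}\label{state}
X_t=x+\int_0^t\mu(X_s)ds+B_t+L_t-D_t\ge0,
\end{equation}
where $L$ is the Skorokhod regulator at zero. We require $\Delta D_t:=D_{t+}-D_t\le X_t$, so that $L$ is continuous. As in \cite{Ferrari}, the integral $\int g(X_t)\circ dD_t$ is the Stieltjes integral against the continuous part of $D$, plus $\int_{X_{t+}}^{X_t}g(y)dy$ for each jump. We call a jump a \emph{sale}, and we call the points $y\in[X_{t+},X_t]$ the \emph{heights} sold.

\subsection{The Singular Control Problem}

Fix $r>0$ and $x\ge0$. Let $\cL f:=\frac12f''+\mu f'$, and
$$F(y):=\int_0^y\eta(z)dz,\qquad q:=(\cL-r)F,\qquad a:=\eta'(0).$$
Thus $v(x)=F(x)+q(0)/r$. The following conditions are in force from now on.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] $\mu\in C^1(\R)$, $\mu'$ is bounded, and $\overline\mu:=\sup_{\R_+}\mu^+<\infty$.
\item[(ii)] $\eta\in C^2(\R_+)$ is nonnegative, and $\eta'$ and $\eta''$ are bounded.
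\item[(iii)] $q(y)\le q(0)$ for all $y\ge0$.
\end{itemize}
\end{assumption}

\begin{remark}
One has $q'=\frac12\eta''+\mu\eta'-(r-\mu')\eta$. Case (A) of \cite{Ferrari} is the condition $q'<0$, and so it implies (iii). Condition (i) covers drifted Brownian motion and the Ornstein--Uhlenbeck process. For $\mu=0$, $r=1$ and $\eta(y)=2\mp e^{-y}$, all the conditions hold and $a=\pm1$. We take additive noise because \eqref{state} then has an unambiguous meaning for anticipating controls.
\end{remark}

A control is \emph{admissible} if $\E\int_0^\infty e^{-rt}(\eta(X_t)\circ dD_t+dL_t)<\infty$. With $\kappa:=\eta(0)+\delta$, its payoff is
$$\cJ(D):=\E\int_0^\infty e^{-rt}\big(\eta(X_t)\circ dD_t-\kappa\,dL_t\big).$$
The value $V^h_\delta(x)$ is the supremum of $\cJ$ over the admissible controls with look-ahead $h$.

Considering the last visit to zero, we see that every state satisfies
$$X_t\le\oX_t:=x+2\max_{s\le t}|B_s|+\overline\mu t.$$
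An integration by parts in \eqref{state} then gives, for admissible $D$,
\begin{equation}\label{parts}
\cJ(D)=\kappa x+\kappa\,\E\int_0^\infty e^{-rt}\big(\mu(X_t)-rX_t\big)dt+\E\int_0^\infty e^{-rt}\big(\eta(X_t)-\kappa\big)\circ dD_t .
\end{equation}

A control is \emph{simple} if it acts only by sales at deterministic dates, and the number of dates per unit interval is bounded. Each sale is at most $\oX_t$, so simple controls are admissible. By Lemma \ref{lem:simple}, they suffice for computing $V^h_\delta(x)$.

The letter $C$ and the symbol $O(\cdot)$ involve constants that depend only on $x$, $r$, $\mu$ and $\eta$. Subscripts indicate any further dependence.

\subsection{The Model Problem}

In the model problem $\mu=0$, $x=0$, there is no discounting, and the marginal reward is $\pm y-c$, with $c>0$. For a simple control put
$$Q_T:=\int_{[0,T)}(\pm X_t-c)\circ dD_t\pm\tfrac12X_T^2-cX_T .$$
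This is the reward for following $D$ before $T$ and selling everything at $T$. Let $U_\pm(T;h,c)$ be the supremum of $\E[Q_T]$ over the simple controls with look-ahead $h$, and define
\begin{equation}\label{G}
G_\pm(\lambda):=\sup_{T>0}\frac{U_\pm(T;\lambda,1)}{T}\mp\frac12,\qquad\lambda\ge0.
\end{equation}
We write $U(T)$ when the sign, $h$ and $c$ are understood. By Brownian scaling,
\begin{equation}\label{gamma}
\gamma:=\sup_{T>0}\frac{U(T)}T=G_\pm\Big(\frac h{c^2}\Big)\pm\frac12 .
\end{equation}

\section{Solving the Problem}\label{sec:solve}

\subsection{A Pathwise Bound}

\begin{lemma}\label{lem:path}
Let $Y$ be a continuous path on $[s,t]$. Let $X$ be obtained from $X_s\ge0$ and the increments of $Y$ by reflection at zero and finitely many sales. If $\varphi\in C^1(\R)$ is convex and vanishes on $(-\infty,0]$, then
$$\int_{[s,t]}\varphi'(X)\circ dD\le\varphi\Big(X_s+\max_{[s,t]}(Y-Y_s)\Big)+\sup\sum_I\varphi(Y(I)),$$
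the supremum being over the families in $[s,t]$. If $X_s=0$, the first term can be omitted.
\end{lemma}

\begin{proof}
Suppose first that $X_s=0$. Let $M_u$ be the supremum over the families in $[s,u]$, and set
$$N_u(y):=\sup_{s\le w\le u}\big[M_w+\varphi(Y_u-Y_w+y)\big].$$
Then $N_u(0)\le M_u\le N_u(y)$ for all $y$. Writing $R$ for the reward collected so far, we claim that
\begin{equation}\label{inv}
R+\varphi(X_u+y)\le N_u(y)\qquad\text{for all }y\in\R,
\end{equation}
both before and after any sale at $u$. Taking $y=0$ gives $R\le M_u$, as required.

The claim holds at time $s$. Suppose that it holds at $u$ and that no sale occurs until $u'$. If no reflection takes place, then $X_{u'}=X_u+Y_{u'}-Y_u$, and we use $N_u(y+Y_{u'}-Y_u)\le N_{u'}(y)$. Otherwise $X_{u'}=Y_{u'}-Y_w$ for some $w\in[u,u']$, and we use $R\le M_u\le M_w$.

A sale from $z$ down to $z'$ turns the left side of \eqref{inv} into
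$$R+\varphi(z)-\varphi(z')+\varphi(z'+y).$$
For $y\ge0$ this is at most $R+\varphi(z+y)$, by convexity. For $y<0$ it is at most $R+\varphi(z)\le M_u\le N_u(y)$, by monotonicity. This proves the claim.

If $X_s>0$, precede $Y$ by a linear rise of size $X_s$. Since $\varphi$ is superadditive on $\R_+$, the intervals that meet this rise contribute together at most the first term.
\end{proof}

Take $Y=B+\int_0^\cdot\mu(X_s)ds$ and $\varphi(y)=\frac25(y^+)^{5/2}$. We obtain, for every simple control,
\begin{equation}\label{threehalves}
\int_{[0,t]}X^{3/2}\circ dD\le C\big(\oX_t^{5/2}+\cV_{5/2}([0,t])\big).
\end{equation}

\subsection{Reduction to a Quadratic Functional}

To a simple control with look-ahead $h\le1$ we attach a nonanticipating one, in the manner of the predictors used for systems with delay. Let $\Phi_{s,t}(y)$ be the position at time $t$ of the uncontrolled reflected diffusion started from $y$ at time $s$, and set
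$$\X_t:=\Phi_{(t-h)^+,\,t}\big(X_{(t-h)^+}\big).$$
By the flow property, $\X$ is the state of a simple control $\widehat D$ with look-ahead zero. A sale of $X$ at date $t$ produces a sale of $\X$ at date $t+h$, from $\Phi_{t,t+h}(X_t)$ down to $\Phi_{t,t+h}(X_{t+})$.

Write $\widehat y:=\Phi_{t,t+h}(y)$. Let $m_t$ be the largest $y$ from which the uncontrolled diffusion visits zero during $[t,t+h]$. The flow preserves order, so the paths started in $[0,m_t]$ coalesce, and $\widehat y$ is constant on this interval. For $y>m_t$ there is no reflection, and $d\widehat y/dy$ is the exponential of the integral of $\mu'$ along the path. Hence $j_t(y):=d\widehat y/dy$ vanishes below $m_t$ and equals $e^{O(h)}$ above $m_t$. For continuous $g$,
\begin{equation}\label{change}
\int_{\X_{(t+h)+}}^{\X_{t+h}}g(z)dz=\int_{X_{t+}}^{X_t}g(\widehat y)\,j_t(y)\,dy .
\end{equation}

Define
\begin{equation}\label{P}
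P_t:=\int_{[0,t)}X\circ dD+\tfrac12X_t^2-\tfrac12x^2-\int_0^tX_s\mu(X_s)ds .
\end{equation}
For $h=0$, It\^o's formula gives $\E[P_t]=t/2$. The next result shows that, up to a small error, look-ahead matters only through the failure of this identity.

\begin{proposition}\label{prop:red}
Let $\delta,h\in[0,1]$. For every simple control with look-ahead $h$,
$$\cJ(D)=F(x)+\E\int_0^\infty e^{-rt}q(X_t)dt+\int_0^\infty re^{-rt}\,\E\Big[a\Big(P_t-\frac t2\Big)-\delta D_t\Big]dt+O(\delta+h^{1/5}).$$
\end{proposition}

\begin{proof}
Write $F(y)=\eta(0)y+\frac a2y^2+f(y)$. Then $f'(0)=f''(0)=0$, and $f''$ and $f'''$ are bounded.
\vspace{0.2cm}

\emph{Step 1.} We prove that
\begin{equation}\label{flat}
\E\int_0^\infty e^{-rt}f'(X_t)\circ dD_t=f(x)+\E\int_0^\infty e^{-rt}(\cL-r)f(X_t)dt+O(h^{1/5}).
\end{equation}
By It\^o's formula and $f'(0)=0$, this holds without error for $(\X,\widehat D)$. We compare the two sides separately.

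Set $\Omega_t:=\omega_{t+1}+Ch(1+\oX_{t+1})$, with $C\ge1$ large. This process is nondecreasing, and by (B1) its $L^2$-norm is at most $Ch^{2/5}(1+t)$. For $y\le X_t$ we have $|\widehat y-y|\le\Omega_t$, and also $y\le\Omega_t$ if $y\le m_t$. In particular $|\X_{t+h}-X_t|\le\Omega_t$. The derivative of $(\cL-r)f$ has at most linear growth, so the two time integrals differ in expectation by $O(h^{2/5})$.

By \eqref{change}, each height $y$ sold at date $t$ contributes
$$e^{-rt}\big(f'(y)-e^{-rh}j_t(y)f'(\widehat y)\big)$$
to the difference of the left sides. If $y<m_t$, then $j_t(y)=0$ and $|f'(y)|\le Cy^2\le C\Omega_t^{1/2}y^{3/2}$. If $y>m_t$, then
$$|f'(y)-f'(\widehat y)|\le C|y-\widehat y|\,(y\vee\widehat y)\le C\Omega_t^{1/2}\big(y^{3/2}+\widehat y^{\,3/2}\big).$$
In this case we also have $|1-e^{-rh}j_t(y)|\,|f'(\widehat y)|\le Ch\,\widehat y^{\,3/2}$, because $|f'(z)|\le C(z\wedge z^2)$. Using \eqref{change} again, we find that the left sides differ by at most
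$$C\,\E\int_0^\infty e^{-rt}\,\Omega_t^{1/2}\big(X_t^{3/2}\circ dD_t+\X_t^{3/2}\circ d\widehat D_t\big).$$
Split the time axis into unit intervals and apply \eqref{threehalves} to both controls. By (B1) and the Cauchy--Schwarz inequality, this expression is $O(h^{1/5})$.
\vspace{0.2cm}

\emph{Step 2.} By \eqref{P} and Fubini's theorem,
$$\int_0^\infty e^{-rt}X_t\circ dD_t=\frac{x^2}2+\int_0^\infty e^{-rt}\Big(\frac12+X_t\mu(X_t)-\frac r2X_t^2\Big)dt+\int_0^\infty re^{-rt}\Big(P_t-\frac t2\Big)dt .$$
Since $\eta(y)-\kappa=ay+f'(y)-\delta$, we can insert this identity and \eqref{flat} into \eqref{parts}. Replacing $\kappa$ by $\eta(0)$ in the first two terms of \eqref{parts} costs $O(\delta)$, and the result follows.
\end{proof}

We next compare $P$ for two states. Let $\TV_t$ denote total variation on $[0,t]$. We say that one state \emph{copies} another at a given date if it sells the same amount, or all it has if that is less.

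\begin{lemma}\label{lem:gap}
Let $X$ and $\tX$ be the states of simple controls $D$ and $\widetilde D$ with look-ahead $h$, both driven by $B$. Suppose that $\tX$ has zero drift and starts from zero. Let $\widetilde P$ be its functional \eqref{P}, and put $Z:=X-\tX$.
\begin{itemize}
\item[(i)] One has $|\E[P_t-\widetilde P_t]|\le\E[\omega_t\TV_t(Z)]$ and $|D_t-\widetilde D_t|\le\TV_t(Z)$.
\item[(ii)] Suppose that at each date one of the states copies the other, or both sell everything. Then $\TV_t(Z)\le x+2\int_0^t|\mu(X_s)|ds$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{(i).} Write $X=x+B+K$, where $K$ has finite variation. Since $\int X\,dL=0$, the chain rule for $(x+K)^2$ gives
\begin{align*}
P_t&=\tfrac12X_t^2-\tfrac12(x+K_t)^2-\int_{[0,t)}B_s\,dK_s\\
&=\tfrac12B_t^2+xB_t+\int_{[0,t)}(B_t-B_s)dK_s .
\end{align*}
Therefore $P_t-\widetilde P_t=xB_t+\int_{[0,t)}(B_t-B_s)dZ_s$. The process $Z$ is adapted to $(\cF_{s+h})_{s\ge0}$ and has square-integrable variation. Also, $B_t-B_{(s+h)\wedge t}$ has conditional mean zero given $\cF_{s+h}$. By optional projection,
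$$\E[P_t-\widetilde P_t]=\E\int_{[0,t)}\big(B_{(s+h)\wedge t}-B_s\big)dZ_s .$$
This gives the first bound. The second holds because $\widetilde D-D$ is the jump part of $Z$.
\vspace{0.2cm}

\emph{(ii).} At each date $Z_{t+}$ lies between $0$ and $Z_t$. Between dates, $L$ is flat while $Z>0$, and the regulator of $\tX$ is flat while $Z<0$. Hence $|Z_t|-\int_0^t|\mu(X_s)|ds$ is nonincreasing, which gives the stated bound for $\TV_t(|Z|)$. Since $Z$ never jumps across zero, $\TV_t(Z)=\TV_t(|Z|)$.
\end{proof}

\subsection{The Long-Run Value of the Model Problem}

For $0<\beta<1/2$ set
$$e_\beta(T):=(h/T)^\beta+c/\sqrt T .$$

\begin{proposition}\label{prop:rate}
In the model problem, every simple control with look-ahead $h$ satisfies
\begin{equation}\label{split}
\E[Q_T]\le\E[Q_s]+U(T-s)+C_\beta\,T e_\beta(T),\qquad0<s\le T .
\end{equation}
Moreover $\gamma$ is finite, and
\begin{equation}\label{rate}
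0\le\gamma-U(T)/T\le C_\beta\,e_\beta(T),\qquad T>0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\tX$ agree with $X$ before $s$, sell everything at $s$, and copy $X$ afterwards. Then $Z=X-\tX$ vanishes up to time $s$, jumps to $X_{s+}$, and is nonnegative and nonincreasing from then on. Thus $\TV_T(Z)\le2\oX_T$. By Lemma \ref{lem:gap}(i) and (B1),
$$|\E[Q_T-\widetilde Q_T]|\le\E\big[(\omega_T+2c)\,2\oX_T\big]\le C_\beta\,Te_\beta(T).$$
Conditionally on $\cF_s$, the part of $\tX$ after time $s$ is the state of a simple control with look-ahead $h$, started from zero. Hence $\E[\widetilde Q_T]\le\E[Q_s]+U(T-s)$, which proves \eqref{split}.

Since $\pm y-c\le y^2/c$, Lemma \ref{lem:path} and (B1) show that $U(T)<\infty$. Never selling before $T$ gives $U(T)\ge-T/2-c\sqrt T$. Concatenation of controls shows that $U$ is superadditive. By Fekete's lemma, $U(T)/T\to\gamma$ as $T\uparrow\infty$. Finally, \eqref{split} yields
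$$\frac{U(2T)}{2T}\le\frac{U(T)}T+C_\beta\,e_\beta(2T).$$
Summing this inequality along $T,2T,4T,\dots$ proves \eqref{rate}.
\end{proof}

\subsection{The Expansion of the Value}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\pm$ be the sign of $a=\eta'(0)$, either sign being allowed if $a=0$. There exists $C=C(x,r,\mu,\eta)$ such that, for all $\delta\in(0,1]$ and $h\in[0,1]$,
$$\bigg|V^h_\delta(x)-v(x)-\frac{|a|}r\,G_\pm\Big(\frac{a^2h}{\delta^2}\Big)\bigg|\le C(\delta+h)^{1/5}.$$
\end{theorem}

\begin{proof}
Put $\eps:=\delta+h$ and $H:=\sqrt\eps$. In the first three steps we assume $a\ne0$, and we use the model problem with $c:=\delta/|a|$.
\vspace{0.2cm}

\emph{Step 1.} Let $X$ and $\tX$ be as in Lemma \ref{lem:gap}(ii), and note that
$$a\widetilde P_t-\delta\widetilde D_t=|a|\widetilde Q_t+\delta\tX_t.$$
By that lemma and (B1),
$$\Big|\E[aP_t-\delta D_t]-|a|\,\E[\widetilde Q_t]\Big|\le C(h^{2/5}+\delta)(1+t)^3 .$$
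Proposition \ref{prop:red} therefore gives
\begin{equation}\label{master}
\cJ(D)=F(x)+\E\int_0^\infty e^{-rt}q(X_t)dt+|a|\int_0^\infty re^{-rt}\Big(\E[\widetilde Q_t]\mp\frac t2\Big)dt+O(\eps^{1/5}).
\end{equation}

\emph{Step 2.} For the upper bound, take any simple $D$ and let $\tX$ copy $X$. We have $q(X_t)\le q(0)$ and $\E[\widetilde Q_t]\le\gamma t$. By \eqref{gamma} and \eqref{master},
$$\cJ(D)\le v(x)+\frac{|a|}rG_\pm(h/c^2)+C\eps^{1/5}.$$
Lemma \ref{lem:simple} extends this bound to $V^h_\delta(x)$.
\vspace{0.2cm}

\emph{Step 3.} For the lower bound, note that $e_{2/5}(H)\le C\eps^{1/5}$. By \eqref{rate}, some control in the model problem satisfies $\E[Q_H]\ge\gamma H-CH\eps^{1/5}$. By \eqref{split} and $U(H-s)\le\gamma(H-s)$, the same control satisfies
$$\E[Q_s]\ge\gamma s-CH\eps^{1/5},\qquad0<s\le H .$$
Repeat this control on successive intervals of length $H$, selling everything at the end of each, and call the resulting state $\tX$. For $t=kH+s$ with $0<s\le H$ we obtain
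$$\E[\widetilde Q_t]=k\,\E[Q_H]+\E[Q_s]\ge\gamma t-C(1+t)\eps^{1/5}.$$
Let $X$ sell everything at the dates $0,H,2H,\dots$, and copy $\tX$ at the other dates. Then $\|X_t\|_{L^2}\le C\sqrt H$ for $t>0$. Since $q'$ has at most linear growth, $\E[q(X_t)]\ge q(0)-C\eps^{1/4}$. The lower bound now follows from \eqref{master}.
\vspace{0.2cm}

\emph{Step 4.} If $a=0$, the upper bound follows directly from Proposition \ref{prop:red} and Lemma \ref{lem:simple}. For the lower bound, sell everything at the dates $0,H,2H,\dots$, and nothing otherwise. The estimate for $\E[q(X_t)]$ is unchanged, and
$$\delta\,\E[D_t]\le C\delta(1+t)/\sqrt H\le C(1+t)\eps^{3/4}.$$
Proposition \ref{prop:red} completes the proof.
\end{proof}

\section{The Model Problem: Sensitivity to the Look-Ahead}\label{sec:case}

We now show that the correction in Theorem \ref{thm:main} is nonzero whenever $a\neq0$ and $h>0$, and we find its size for small and large $\lambda$.

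\begin{theorem}\label{thm:G}
The functions $G_\pm$ are continuous and strictly increasing on $[0,\infty)$, and $G_\pm(0)=0$. Moreover:
\begin{itemize}
\item[(i)] $\lambda\log G_\pm(\lambda)\to-1/4$ as $\lambda\downarrow0$;
\item[(ii)] $G_+(\lambda)/\log\log\lambda\to1$ as $\lambda\uparrow\infty$;
\item[(iii)] $\frac12-\sqrt{2/(\pi\lambda)}\le G_-(\lambda)\le\frac12$ for all $\lambda>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Without look-ahead, It\^o's formula gives $\E[Q_T]=\pm T/2-c\,\E[D_T+X_T]$. The last expectation is nonnegative, and it is at most $\sqrt T$ for $D\equiv0$. Hence $G_\pm(0)=0$. From now on we take $h=1$ and $c=\lambda^{-1/2}$.
\vspace{0.2cm}

\emph{Step 1: the gain from a sale.} Put $\xi_t:=B_{t+1}-B_t$. As there is no drift, $m_t=B_t-\min_{[t,t+1]}B$, and for $y>m_t$ we have $\widehat y=y+\xi_t$ and $j_t(y)=1$. Define
$$A_t(y):=y-\widehat y\,\mathbf 1_{\{y>m_t\}}=\begin{cases}y,&y\le m_t,\\-\xi_t,&y>m_t.\end{cases}$$
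Consider a simple control with no sales after date $T$. Then $\X_{(T+1)+}=X_{T+1}$, and It\^o's formula for $\X^2$ gives
$$\E\int_{[0,T+1]}\X\circ d\widehat D=\tfrac12\big(T+1-\E[X_{T+1}^2]\big).$$
By \eqref{change},
\begin{equation}\label{adv}
\E\int_{[0,T]}(\pm X_t-c)\circ dD_t=\pm\tfrac12\big(T+1-\E[X_{T+1}^2]\big)+\E\int_{[0,T]}\big(\pm A_t(X_t)-c\big)\circ dD_t .
\end{equation}

\emph{Step 2: positivity and the lower bound in (i).} For integers $k\ge1$ let
$$E_k:=\begin{cases}\{\xi_k<-c-1\}&\text{for the sign }+,\\ \{\xi_k>c+1,\ m_k\le1\}&\text{for the sign }-.\end{cases}$$
The probability $p$ of $E_k$ is $\P(B_1>c+1)$ in the first case. In the second it is $\P(c+1<B_1\le c+3)$, by the reflection principle. In both cases $p>0$, and $p=e^{-(1+o(1))c^2/2}$ as $c\uparrow\infty$.

At each date $k\le T$ at which $E_k$ occurs, sell $(X_k-c-1)^+$. Every height sold satisfies $\pm A_k(y)-c\ge1$. Also, $X_k$ is $\cF_k$-measurable, and hence independent of $E_k$. By \eqref{adv},
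$$\E[Q_{T+1}]\ge\pm\tfrac12(T+1)+p\sum_{1\le k\le T}\E\big[(X_k-c-1)^+\big]-c\,\E[\oX_{T+1}].$$
Dividing by $T+1$ and letting $T\uparrow\infty$, we obtain
$$G_\pm(\lambda)\ge p\,\liminf_{k\uparrow\infty}\E\big[(X_k-c-1)^+\big].$$
Since $X_k\ge B_k-B_{k-1}$, it follows that $G_\pm(\lambda)>0$ for every $\lambda>0$.

Now take $n:=\lceil1/(10p)\rceil$ and $k\ge n$. If none of $E_{k-n+1},\dots,E_{k-1}$ occurs, then $X_k\ge B_k-B_{k-n}$. Hence
$$\P(X_k\ge\sqrt n)\ge\P(B_1\ge1)-(n-1)p\ge1/20 .$$
For large $c$ this gives $G_\pm(\lambda)\ge\frac p{20}(\sqrt n-c-1)=e^{-(1+o(1))c^2/4}$.
\vspace{0.2cm}

\emph{Step 3: the upper bound in (i).} Let $c,T\ge1$, and take a simple control that ends by selling everything at $T$. Then $\E[X_{T+1}^2]=1$, so the last term of \eqref{adv} equals $\E[Q_T]\mp T/2$. For $t\in[k,k+1)$,
$$|A_t(y)|\le w_k:=\sup\{|B_{u'}-B_u|:k\le u\le k+1,\ u\le u'\le u+1\}.$$
If $A_t(y)>c$, then $y>1$. If $-A_t(y)>c$, then $y>m_t$ and $\widehat y>1$. A positive contribution to \eqref{adv} from $[k,k+1)$ therefore corresponds to a height above one, sold by $X$ during $[k,k+1)$ or by $\X$ during $[k+1,k+2)$.

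Apply Lemma \ref{lem:path} with $\varphi'(y)=(y^+\wedge1)^2$, so that $\varphi(y)\le|y|\wedge|y|^3$. For $k\le T$, each of these two amounts is at most $2\oX_{T+2}+\cV_3([k,k+2])$. By (B1), (B2) and H\"older's inequality, for every $\theta<1$,
\begin{align*}
U(T)\mp\frac T2&\le\sum_{0\le k\le T}\E\Big[(w_k-c)^+\big(2\oX_{T+2}+\cV_3([k,k+2])\big)\Big]\\
&\le C_\theta\,T^{3/2}e^{-\theta c^2/2}.
\end{align*}
We use this in \eqref{rate} with $T=e^{c^2/2}$, and find
$$G_\pm(\lambda)\le C_\theta\,e^{(1/4-\theta/2)c^2}+C_\beta\big(e^{-\beta c^2/2}+c\,e^{-c^2/4}\big).$$
Since $\theta<1$ and $\beta<1/2$ are arbitrary, (i) follows.

The function $c\mapsto G_\pm(c^{-2})$ is a supremum of nonincreasing affine functions, so it is convex. It is finite and positive, and it tends to zero at infinity. It is therefore continuous and strictly decreasing. This proves the first sentence of the theorem.
\vspace{0.2cm}

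\emph{Step 4: the upper bound in (ii).} Let $c<1/2$. By \eqref{rate} with $T=1$ and Lemma \ref{lem:path},
$$G_+(\lambda)\le C+\E\Big[\sup\sum_I\tfrac12\big((B(I)-c)^+\big)^2\Big],$$
with the supremum over the families in $[0,1]$. For $j\ge0$ and $0\le k<2^{j+1}$, consider the intervals with length in $(2^{-j-1},2^{-j}]$ and left endpoint in $[k2^{-j-1},(k+1)2^{-j-1})$. A family contains at most one of them. Let $W_{jk}$ be the supremum of $B(I)^2/(2|I|)$ over these intervals. The $W_{jk}$ all have the same law, and $\E[e^{\theta W_{jk}}]<\infty$ for $\theta\in(0,1)$ by (B2).

Put $n:=\lceil2\log_2(1/c)\rceil$. Since $((z-c)^+)^2\le|z|^3/c$, the levels $j\ge n$ contribute at most $Cc^{-1}\sum_{j\ge n}2^{-j/2}\le C$ in expectation. For any $u>0$, the other levels contribute at most
$$u+\sum_{j<n}\sum_k2^{-j}(W_{jk}-u)^+ ,$$
whose mean is at most $u+C_\theta\,ne^{-\theta u}$. Taking $u=\theta^{-1}\log n$ gives $G_+(\lambda)\le\theta^{-1}\log n+C_\theta$. This is the required bound, because $\log n\sim\log\log\lambda$.
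\vspace{0.2cm}

\emph{Step 5: the lower bound in (ii).} Take $T=1$, so that the whole path is known at time zero. Fix $\theta\in(0,1)$, and now put $n:=\lfloor2\log_2(1/c)\rfloor$. Call a dyadic interval $I\subset[0,1]$ of generation $1,\dots,n$ \emph{large} if $B(I)\ge\sqrt{2\theta|I|\log n}$.

The variables $B(I)/\sqrt{|I|}$, for the dyadic intervals containing a given non-dyadic point, have correlations $2^{-|i-j|/2}$. By (B3), the expected total length of the maximal large intervals tends to one as $c\downarrow0$.

Sell everything at the right endpoint of each maximal large interval $I$, and at time $1$. There is no sale inside $I$, so the amount sold at its endpoint is at least $B(I)$. Selling a whole stock $z$ earns
$$\frac{z^2}2-cz\ge\frac{\theta z^2}2-\frac{c^2}{2(1-\theta)},$$
and there are at most $2^n\le c^{-2}$ sales. Hence $U(1)\ge(\theta^2-o(1))\log n-C_\theta$. Since $\theta<1$ is arbitrary, (ii) follows.
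\vspace{0.2cm}

\emph{Step 6: proof of (iii).} The upper bound holds because $U_-\le0$. For the lower bound take $T=1$, $t_i:=i/n$, and $S_t:=\min_{[t,1]}B$. At date $t_i$, sell whatever exceeds $B_{t_i}-S_{t_i}$. In particular, everything is sold at time $1$.

Just after date $t_{i-1}$ we have $X\le B-S_{t_{i-1}}$. This inequality persists until $t_i$, since its right side stays nonnegative. The amount sold at $t_i$ is therefore at most $S_{t_i}-S_{t_{i-1}}$. If it is positive, then $S_{t_{i-1}}$ is attained in $[t_{i-1},t_i]$, and $X_{t_i}$ is at most the oscillation of $B$ on this interval.

Thus the total amount sold is at most $B_1-S_0$, and the largest height sold tends to zero as $n\uparrow\infty$. By dominated convergence, $U(1)\ge-c\,\E[B_1-S_0]=-c\sqrt{2/\pi}$.
\end{proof}

We can now state exactly how far \eqref{v} extends.

\begin{corollary}
Let Assumption \ref{ass} hold. Let $x\ge0$, $\delta_n\downarrow0$ with $\delta_n>0$, and $h_n\in[0,1]$.
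\begin{itemize}
\item[(i)] If $\eta'(0)\ne0$, then $V^{h_n}_{\delta_n}(x)\to v(x)$ if and only if $h_n/\delta_n^2\to0$. If $\eta'(0)=0$, it suffices that $h_n\to0$.
\item[(ii)] If $\eta'(0)>0$, then $V^h_0(x)=\infty$ for every $h\in(0,1]$. If in addition $h_n/\delta_n^2\to\infty$, then
$$V^{h_n}_{\delta_n}(x)\sim\frac{\eta'(0)}r\log\log\frac{h_n}{\delta_n^2}.$$
\item[(iii)] If $\eta'(0)\le0$, then for $h\in(0,1]$
$$V^h_0(x)=\int_0^x\eta(y)dy+\frac{\mu(0)\eta(0)}r+O(h^{1/5}).$$
\end{itemize}
\end{corollary}

\begin{proof}
The sufficiency statements in (i) and the asymptotic formula in (ii) follow directly from Theorems \ref{thm:main} and \ref{thm:G}. For necessity, suppose that $a\ne0$ and that $h_n\ge b\,\delta_n^2$ along a subsequence, for some $b>0$. The value is nondecreasing in the look-ahead. Along this subsequence we therefore have
$$\liminf_nV^{h_n}_{\delta_n}(x)\ge v(x)+\frac{|a|}rG_\pm(a^2b)>v(x).$$
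Finally, admissibility does not depend on $\delta$, so $V^h_0(x)=\sup_{\delta>0}V^h_\delta(x)$. Letting $\delta\downarrow0$ in Theorem \ref{thm:main} gives the statements on $V^h_0$.
\end{proof}

\appendix
\section{}

\begin{lemma}\label{lem:simple}
For $\delta\ge0$, the value $V^h_\delta(x)$ is the supremum of $\cJ$ over the simple controls with look-ahead $h$.
\end{lemma}

\begin{proof}
Let $D$ be admissible. By \eqref{parts} and dominated convergence, $\cJ(D_{\cdot\wedge T})\to\cJ(D)$ as $T\uparrow\infty$. We may thus assume that $D=D_{\cdot\wedge T}$. By \eqref{state} and admissibility, $\E[D_T]<\infty$.

Put $t_k:=kT/n$ for $k\ge0$, and $d_k:=D_{t_k}-D_{t_{k-1}}$ for $k\ge1$. Let $D^n$ be the simple control that sells $d_k\wedge X^n_{t_k}$ at date $t_k$, where $X^n$ is its state. It has look-ahead $h$.
\vspace{0.2cm}

\emph{Step 1.} We argue pathwise, on a fixed bounded time interval containing $[0,T]$. Let $\Psi(y)_t:=y_t+\sup_{s\le t}(-y_s)^+$ be the Skorokhod map, which is $2$-Lipschitz in the uniform norm. Set $Y:=x+B+\int_0^\cdot\mu(X_s)ds$ and $\overline D^n_t:=\sum_{t_k<t}d_k$. Then
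$$X=\Psi(Y-D),\qquad X^n=\Psi\Big(x+B+\int_0^\cdot\mu(X^n_s)ds-\overline D^n\Big).$$
Let $\Xi^n:=\Psi(Y-\overline D^n)$, and let $o_n\to0$ be the largest oscillation of $Y$ over a grid step.

We have $\overline D^n_{s+}\le D_s$, with equality on the grid. Since $D$ is nondecreasing, the regulator of $\Xi^n$ at $t_k+$ lies in $[L_{t_k}-o_n,L_{t_k}]$. It follows that
$$|\Xi^n_t-X_{t_{k-1}}|\le2o_n,\qquad t\in(t_{k-1},t_k].$$
By left-continuity, $\Xi^n\to X$ pointwise and boundedly. Moreover
$$\sup_{s\le t}|X^n_s-\Xi^n_s|\le C\int_0^t|X^n_s-X_s|ds,$$
so Gronwall's lemma shows that $X^n-\Xi^n\to0$ uniformly. Hence $X^n\to X$ pointwise, and $\max_{1\le k\le n}|X^n_{t_k}-X_{t_{k-1}}|\to0$.
\vspace{0.2cm}

\emph{Step 2.} The expected time integral in \eqref{parts} converges, by dominated convergence. For the last term put $g:=\eta-\kappa$ and $\tau(z):=\inf\{t:D_t>z\}$. A change of variables gives
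$$\int_0^\infty e^{-rt}g(X_t)\circ dD_t=\int_0^{D_T}e^{-r\tau(z)}g\big((Y+L)_{\tau(z)}-z\big)dz .$$
Since $g(0)\le0$, the corresponding integral for $D^n$ is at least
$$\sum_{k=1}^n\int_{D_{t_{k-1}}}^{D_{t_k}}e^{-rt_k}g\big((X^n_{t_k}+D_{t_{k-1}}-z)^+\big)dz .$$
By Step 1 and the continuity of $X+D=Y+L$, this sum converges to the previous integral. It is bounded below by $-\kappa D_T$. Fatou's lemma yields $\liminf_n\cJ(D^n)\ge\cJ(D)$.
\end{proof}

\end{document}
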